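\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\blockdiag}{blockdiag}

\begin{document}
\title{\bf A SHORT PROOF OF A CONTROLLABILITY CRITERION FOR HETEROGENEOUS
NETWORKED SYSTEMS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This paper gives a short proof of the necessary and sufficient
condition of Ajayakumar and George for the controllability of a directed,
weighted network of non-identical linear time invariant (LTI) systems. As in
their work, the transformation that triangularizes the network topology is
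assumed to commute with the node dynamics, and certain left eigenvectors are
assumed to annihilate the inner coupling matrix. One matrix factorization
replaces the case-by-case determination of the eigenvectors of the network, and
necessity and sufficiency are obtained together. An example shows that the
commutation assumption cannot be dropped.
\end{abstract}

\section{Introduction}\label{sec:intro}

A system is controllable, in the sense of \citet{kalman}, if its input can steer
it from any state to any other. For an LTI system this can be decided from the
left eigenvectors of the state matrix, by the Popov--Belevitch--Hautus (PBH) test
\citep{hautus}. The state matrix of a network is large, so one looks for tests
that involve only the topology and matrices of the size of a single node.

Series and parallel connections were treated by \citet{gilbert}. For identical
multi-input-multi-output nodes on a directed, weighted graph, \citet{wang} gave a
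criterion in terms of matrix equations, and \citet{xiang} studied its analogue
for non-identical nodes. For identical nodes and a diagonalizable topology,
\citet{hao} replaced the matrix equations by conditions on the eigenvectors of
small matrices. A closely related test appears in \citet[Lemma~2]{xue}.
\citet[Theorem~4.2]{ag} extended the criterion of Hao et al.\ to non-identical
nodes and non-diagonalizable topologies, under a commutation assumption and an
assumption on left eigenvectors; see also \citet{agjournal}. More recently,
\citet{thomas} treated block triangular networks whose nodes have different
dimensions, under a similar assumption on left eigenvectors.

The proofs in \citet{ag} and \citet{thomas} follow a common plan. They construct
left eigenvectors of the network, solve the block eigenvector equations one after
another to show that there are no others, and then prove necessity and
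sufficiency separately. In this paper the theorem of \citet{ag} is proved more
directly. The assumption on left eigenvectors is read as the solvability
condition for a linear equation: each off-diagonal block of the triangularized
matrix is a right multiple of the shifted diagonal block in its row. The block
diagonal part therefore factors out, leaving a factor of determinant one, and the
criterion can be read from the PBH test.

The criterion, the change of coordinates and the use of the PBH test are taken
from \citet{hao} and \citet{ag}. Removing an off-diagonal block by solving a
linear equation is a classical device, namely the easy direction of the
equivalence theorem of \citet{roth}. The contribution here is the shorter proof
that this device gives. Comparisons of proofs refer to the arXiv texts of
\citet{ag} and \citet{thomas}; the journal article \citet{agjournal} was not
available for comparison.

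Section~\ref{sec:prelim} contains the notation and two textbook facts, and
Section~\ref{sec:model} describes the network. The criterion is proved in
Section~\ref{sec:main}, where examples and two known special cases follow it.
Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

All linear algebra is over $\mathbb{C}$. The $i$th standard row vector of length
$N$ is written $e_i$. The left kernel of a matrix $Y$ is the space of row vectors
$v$ with $vY=0$. Eigenvectors are non-zero. Families of vectors are counted with
repetitions, and the empty family is linearly independent. The Kronecker product
is bilinear, satisfies $(Y\otimes Z)(Y'\otimes Z')=YY'\otimes ZZ'$, and vanishes
exactly when one of its factors does.

By Kalman's rank condition \citep{rugh}, a pair $(K,L)$ with $K$ of order $r$ is
controllable if and only if $[\,L\ \ KL\ \cdots\ K^{r-1}L\,]$ has rank $r$. For
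complex pairs we take this as the definition. The rank is unchanged when $(K,L)$
is replaced by $(PKP^{-1},PL)$ with $P$ non-singular. The next two facts are
standard, and their proofs are included for completeness.

\begin{lemma}[PBH test, \citealp{hautus}]\label{le:pbh}
The pair $(K,L)$ is controllable if and only if $vL\neq0$ for every left
eigenvector $v$ of $K$. Equivalently, for every $s\in\mathbb{C}$, the map
$v\mapsto vL$ sends a basis of the left kernel of $K-sI$ to a linearly
independent family.
\end{lemma}

\begin{proof}
By the Cayley--Hamilton theorem, the rank condition says that
$W=\{v: vK^kL=0 \text{ for all } k\geq0\}$ is zero. A left eigenvector with
$vL=0$ lies in $W$. Conversely, $WK\subseteq W$, so a non-zero $W$ contains such
an eigenvector. Both forms of the test say that $v\mapsto vL$ is injective on
each left eigenspace.
\end{proof}

\begin{lemma}\label{le:solve}
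If $vY=0$ implies $vZ=0$ for all row vectors $v$, then $Z=YR$ for some matrix
$R$.
\end{lemma}

\begin{proof}
Every linear functional that vanishes on the column space of $Y$ vanishes on the
columns of $Z$. These columns therefore lie in that space.
\end{proof}

\section{Model formulation}\label{sec:model}

The network of \citet{ag} has $N$ nodes, with states $x_i\in\mathbb{R}^n$ and
inputs $u_i\in\mathbb{R}^m$ related by
\begin{equation}\label{eq:node}
\dot x_i=A_ix_i+\sum_{j=1}^N c_{ij}Hx_j+d_iBu_i,\qquad i=1,\dots,N.
\end{equation}
Here $A_i\in\mathbb{R}^{n\times n}$ may vary from node to node, while the inner
coupling matrix $H\in\mathbb{R}^{n\times n}$ and the input matrix
$B\in\mathbb{R}^{n\times m}$ are shared. The real number $c_{ij}$ is the weight
of the edge from node $j$ to node $i$, and $d_i\in\{0,1\}$ records whether node
$i$ receives an input. Put
\[
A=\blockdiag\{A_1,\dots,A_N\},\qquad C=[c_{ij}],\qquad D=\diag\{d_1,\dots,d_N\}.
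\]
Stacking the states into $X$ and the inputs into $U$ turns \eqref{eq:node} into
\begin{equation}\label{eq:net}
\dot X=FX+GU,\qquad F=A+C\otimes H,\qquad G=D\otimes B.
\end{equation}

\section{Main Results}\label{sec:main}

\subsection{Controllability in a General Network Topology}

Let $T$ be a non-singular complex matrix such that $J=TCT^{-1}$ is upper
triangular, for instance the Jordan form of $C$. Write
$\lambda_1,\dots,\lambda_N$ for the diagonal entries of $J$, and set
\[
M_i=A_i+\lambda_iH.
\]
For $s\in\mathbb{C}$, let $\Xi_i(s)$ be a basis of the left kernel of $M_i-sI$.
It is empty unless $s$ is an eigenvalue of $M_i$. Define the families
\[
V_i(s)=\bigl((e_iTD)\otimes(\xi B)\bigr)_{\xi\in\Xi_i(s)},
\]
and let $V(s)$ be the concatenation of $V_1(s),\dots,V_N(s)$.

\begin{theorem}[cf.\ Theorem~4.2 of \citealp{ag}]\label{thm:main}
Assume that
\begin{enumerate}
\item[\textup{(H1)}] $T\otimes I$ commutes with $A$;
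\item[\textup{(H2)}] whenever $J_{ij}\neq0$ for some $j>i$, every left
eigenvector $\xi$ of $M_i$ satisfies $\xi H=0$.
\end{enumerate}
Then the network \eqref{eq:net} is controllable if and only if the following
three conditions hold.
\begin{enumerate}
\item $e_iTD\neq0$ for every $i$.
\item $(M_i,B)$ is controllable for every $i$.
\item $V(s)$ is linearly independent whenever $s$ is an eigenvalue of $M_i$ for
at least two indices $i$.
\end{enumerate}
\end{theorem}

\begin{proof}
By (H1), the change of coordinates $T\otimes I$ takes $(F,G)$ to
$(A+J\otimes H,\ TD\otimes B)$. Fix $s\in\mathbb{C}$. For $i<j$, (H2) says that
$\xi(M_i-sI)=0$ implies $\xi(J_{ij}H)=0$. By Lemma~\ref{le:solve},
$J_{ij}H=(M_i-sI)R_{ij}$ for some $R_{ij}$. Complete these blocks to a matrix $R$
by setting $R_{ii}=I$, and $R_{ij}=0$ for $i>j$. Then, block by block,
\begin{equation}\label{eq:factor}
A+J\otimes H-sI=\blockdiag\{M_1-sI,\dots,M_N-sI\}\,R,\qquad \det R=1.
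\end{equation}
The left side thus has the same left kernel as the block diagonal factor. This
kernel has the basis $e_i\otimes\xi$, with $1\le i\le N$ and $\xi\in\Xi_i(s)$,
and $TD\otimes B$ sends this basis to $V(s)$. By Lemma~\ref{le:pbh}, the network
is controllable if and only if
\begin{equation}\label{eq:indep}
V(s)\text{ is linearly independent for every }s\in\mathbb{C}.
\end{equation}

Conditions 1--3 restate \eqref{eq:indep}. Indeed, the non-trivial linear
combinations of $V_i(s)$ are the vectors $(e_iTD)\otimes(\xi B)$, where $\xi$
ranges over the left eigenvectors of $M_i$ for $s$. Each $M_i$ has an eigenvalue,
so by Lemma~\ref{le:pbh} conditions 1 and 2 together say exactly that every part
$V_i(s)$ is independent. Condition 3 says that $V(s)$ is independent when it has
more than one non-empty part.
\end{proof}

\begin{remark}\label{rem:scope}
Theorem~\ref{thm:main} contains the theorem of \citet{ag} in full. There $J$ is
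the Jordan form, and $\xi H=0$ is required at every index belonging to a Jordan
block of order at least two. This implies (H2), which asks nothing at the last
index of a block. (The last node is likewise exempt in the triangular networks of
\citet{thomas}.) Hypothesis (H1) is stated in their Theorem~4.1, on which their
proof rests, and is checked in their Examples~1 and~2. It is not repeated in the
statement of their Theorem~4.2, but Example~\ref{ex:comm} below shows that it
must be understood there.
\end{remark}

\begin{remark}
Identity \eqref{eq:factor} takes the place of Theorem~4.1 of \citet{ag}. That
result is proved by constructing eigenvectors for diagonal $J$, for a Jordan
block of order two and for longer blocks, and then analysing the eigenvector
equations for the reverse inclusion. Here the invertibility of $R$ gives both
inclusions for every triangular $J$, with no induction along a block. The
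separate proofs of necessity and sufficiency are avoided by passing through
\eqref{eq:indep}. This is the form in which \citet[Lemma~2]{xue} state their test
for identical nodes and a diagonalizable topology.
\end{remark}

The first example illustrates the factorization, and the second shows the need
for (H1).

\begin{example}
Take two nodes with $T=D=I$ and
\[
A_1=C=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad
A_2=\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad
H=\begin{bmatrix}1&0\\0&0\end{bmatrix},\quad
B=\begin{bmatrix}0\\1\end{bmatrix}.
\]
Then (H1) holds, $J=C$ is a Jordan block, and $M_i=A_i$.
\begin{itemize}
\item Up to scale, the only left eigenvector of $M_1$ is $[\,0\ \ 1\,]$, with
eigenvalue $0$. It annihilates $H$, so (H2) holds. In \eqref{eq:factor} one may
take $R_{12}=\left[\begin{smallmatrix}0&0\\1&0\end{smallmatrix}\right]$ for
$s=0$, and $R_{12}=(A_1-sI)^{-1}H$ otherwise.
\item Up to scale, the left eigenvectors of $M_2$ are $[\,1\ \ {\pm1}\,]$, with
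eigenvalues $\pm1$. They do not annihilate $H$, and (H2) does not require them
to.
\item Each of these three vectors has $\xi B=1$, the matrices $M_1$ and $M_2$
share no eigenvalue, and $e_iTD=e_i\neq0$.
\end{itemize}
By Theorem~\ref{thm:main}, the network is controllable.
\end{example}

\begin{example}\label{ex:comm}
Take two scalar nodes with $A_1=1$, $A_2=0$, $B=1$, $H=h\in\mathbb{R}$ and
\[
C=\begin{bmatrix}0&1\\0&1\end{bmatrix},\qquad
D=\begin{bmatrix}0&0\\0&1\end{bmatrix},\qquad
T=\begin{bmatrix}1&-1\\0&1\end{bmatrix}.
\]
Then $J=\diag\{0,1\}$, so (H2) is vacuous, while (H1) fails.
\begin{itemize}
\item We have $M_1=1$, $M_2=h$ and $e_2TD=-e_1TD=[\,0\ \ 1\,]$. Hence conditions
1--3 all hold if and only if $h\neq1$.
\item We have $F=\left[\begin{smallmatrix}1&h\\0&h\end{smallmatrix}\right]$ and
$G=D$. By the rank condition, the network is controllable if and only if
$h\neq0$.
\end{itemize}
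Without (H1), the conditions are therefore neither sufficient ($h=0$) nor
necessary ($h=1$).
\end{example}

For identical nodes, $A=I\otimes A_1$ and (H1) holds for every $T$. This gives
Theorem~4.3 of \citet{ag} and, as they observed, the following earlier result.

\begin{corollary}[\citealp{hao}]
Suppose that $A_1=\dots=A_N$ and that $J$ is diagonal. Then \eqref{eq:net} is
controllable if and only if $(C,D)$ is controllable and conditions 2 and 3 hold.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} applies, since (H2) is vacuous. The rows $e_iT$ are left
eigenvectors of $C$, so controllability of $(C,D)$ implies condition 1.
Conversely, let the network be controllable, and let $t$ be a left eigenvector of
$C$ with eigenvalue $\lambda$. Choose a left eigenvector $\xi$ of
$A_1+\lambda H$. Then $t\otimes\xi$ is a left eigenvector of $F$, so
$(tD)\otimes(\xi B)\neq0$ and hence $tD\neq0$. By Lemma~\ref{le:pbh}, $(C,D)$ is
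controllable.
\end{proof}

\subsection{Controllability in a Triangular Network Topology}

If $C$ is already upper triangular, we may take $T=I$, and (H1) holds for
arbitrary $A_i$. The criterion then reduces to a case of Theorem~4.3 of
\citet{thomas}.

\begin{corollary}
Suppose that $C$ is upper triangular and that \textup{(H2)} holds with $J=C$.
Then \eqref{eq:net} is controllable if and only if $D=I$ and every pair
$(A_i+c_{ii}H,B)$ is controllable.
\end{corollary}

\begin{proof}
These are conditions 1 and 2 for $T=I$. When they hold, each $V_i(s)$ is
independent and is supported on the $i$th block of coordinates, so condition 3
holds as well.
\end{proof}

\section{Conclusion and future work}\label{sec:concl}

Under (H1) and (H2), the criterion of Ajayakumar and George follows from the PBH
test and the factorization \eqref{eq:factor}. The argument uses only that $J$ is
triangular. Hypothesis (H1) remains a strong restriction, since it forces
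$T_{ij}=0$ whenever $A_i\neq A_j$. It would be useful to identify networks in
which a change of coordinates that is not of the form $T\otimes I$ leads to a
similar factorization.

\end{document}
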